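# The Approximation Threshold for Hardening Soft Information Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft database may use many names for one object. Cohen, Kautz and McAllester proposed to "harden" it by choosing directed co-reference arcs that minimize arc weight plus the number of distinct tuples that remain. Their objective uses global evidence, namely which references occur together in tuples. We ask how much an efficient algorithm can gain from this evidence. For a fixed set of relations of maximum arity $k\ge2$ and databases of $m$ tuples, we show that the best polynomial-time approximation ratio is $\Theta(m^{1-1/k})$, unless $P=NP$. This ratio is attained by an algorithm that never learns which references occur together. The lower bound holds even when all weights are zero and each reference has at most two outgoing arcs. A lower bound of $m^{1-1/k-\epsilon}$, for every $\epsilon>0$, holds even when arcs cannot be chained. Its proof uses Lebesgue's covering theorem.

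**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** data integration, theory

## 1. INTRODUCTION

When facts are extracted from many documents, the same fact tends to appear many times under different spellings. *Hardening* [5] removes this duplication by interpreting some references as others. Each interpretation has a price, and so does each distinct fact that survives. The appeal of this formulation is that it weighs two kinds of evidence: the similarity of names, and the facts in which the names take part.

> A soft database $S$:
> author("Ada Byron", "Notes on the engine").
> author("A. Byron", "Notes on an engine").
> author("Byron, A.", "Engine notes").
>
> Potential arcs, all very cheap: from each later name to "Ada Byron", and from each later title to "Notes on the engine".

**Figure 1: All the facts can be merged, but no single arc merges any two.**

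Cohen, Kautz and McAllester showed that optimal hardening is NP-hard, and gave a fast greedy algorithm that adds one arc at a time while the cost decreases. Figure 1 shows that this algorithm can stop before it starts. With $m$ spellings of the fact, it keeps $m$ tuples where one would do. It is natural to hope that a more careful use of the facts would give a much better guarantee.

Here we determine the best possible guarantee. Fix a set of relations of maximum arity $k\ge 2$. Call an algorithm *blind* if it is told how often each reference occurs but is not shown the tuples. We prove the following.

- A blind polynomial-time algorithm comes within a factor $O(m^{1-1/k})$ of the optimum (Theorem 6.2). If every reference occurs in the database, nearly linear time suffices (Theorem 6.1).
- Unless $P=NP$, no polynomial-time algorithm, blind or not, improves on this by more than a constant factor. It is NP-hard even to distinguish a database that can be hardened to $O(m^{1/k})$ tuples from one in which every hardening keeps 99% of the tuples (Theorem 4.1).
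- The exponent $1-1/k$ cannot be improved, unless $P=NP$, even when each soft reference simply chooses from a bounded list of hard references (Theorem 5.1).

So, measured by the worst-case ratio as a function of $m$, global evidence is worth only a constant factor. For binary relations such as authorship, the threshold is $\Theta(\sqrt m)$.

## 2. A FORMAL VIEW OF APPROXIMATE HARDENING

We use the model of [5]. There is a fixed set of $\nu$ relations, with arities between $1$ and $k$, where the maximum arity $k$ is at least $2$. Constants may depend on $k$ and $\nu$. A *soft database* $S$ is a set of $m\ge1$ tuples $R(r_1,\ldots,r_j)$ whose entries are *references*. We are also given a set $I_{\rm pot}$ of arcs $r\to r'$ with non-negative rational weights. As in [5], an arc may involve references that do not occur in $S$.

An *interpretation* is an acyclic set $I\subseteq I_{\rm pot}$ with at most one arc leaving each reference. Following the arcs of $I$ from $r$ for as long as possible leads to a reference $I(r)$. Applying this map to every entry of $S$ gives a set of tuples $I(S)$.

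The cost in [5] is $w(I)+\lambda_1|I(S)|+\lambda_2|I|$, where $w(I)$ is the total weight of $I$, $\lambda_1>0$ and $\lambda_2\ge0$. After adding $\lambda_2$ to each weight and dividing by $\lambda_1$, this becomes

$$c(I)=w(I)+|I(S)|. \tag{1}$$

We write $\mathrm{OPT}$ for the minimum of (1). Note that $1\le\mathrm{OPT}\le m$.

The *ambiguity* of $I_{\rm pot}$ is the largest number of arcs leaving one reference. We say that $I_{\rm pot}$ is *bipartite* if no reference has both an incoming and an outgoing arc, so that arcs cannot be chained. An instance is *closed* if every reference in $I_{\rm pot}$ occurs in $S$. An *occurrence* is an argument position of a tuple of $S$, so there are at most $km$ occurrences. A *blind* algorithm receives only $I_{\rm pot}$, $m$, and the number of occurrences of each reference.

## 3. AMPLIFYING A SINGLE CONFLICT

Both of our reductions build a small instance and then take many copies of it. The copies share hard references in such a way that a tuple whose entries agree merges with many others, while a tuple whose entries are in complete conflict merges with none.

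A *template* consists of the following.

- A soft database $S_0$ over one $k$-ary relation $R$, with a set of potential arcs of weight zero.
- A set $T$ of references, called *terminals*, that have no outgoing arcs and do not occur in $S_0$.
- A finite set $\Omega$ of *symbols*, and a set $W(\tau)\subseteq\Omega$ for each terminal $\tau$.
- An integer $K\ge1$.

The *spread* of a tuple of terminals $R(\tau_1,\ldots,\tau_k)$ is $|W(\tau_1)\cup\cdots\cup W(\tau_k)|$. A tuple is *exposed* if it has a non-terminal entry, or if it consists of terminals and has spread at least $K$.

Let $p\ge|\Omega|$ be a prime, and identify $\Omega$ with a subset of the field $\mathbb F_p$. For each of the $p^K$ polynomials $\varphi$ over $\mathbb F_p$ of degree less than $K$, and each reference $r$ of the template, define

$$r^\varphi=\begin{cases}(r,\ \varphi)&\text{if } r\notin T,\\ (r,\ \varphi|_{W(r)})&\text{if } r\in T.\end{cases}$$

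Here $\varphi|_{W(r)}$ is the table of values of $\varphi$ on $W(r)$. Thus non-terminals are private to a copy, while terminals are shared. For a tuple $\Phi$, define $\Phi^\varphi$ entry by entry.

The *expansion* of the template has the tuples $\Phi^\varphi$, for all $\Phi\in S_0$ and all $\varphi$. It has a zero-weight arc $r_1^\varphi\to r_2^\varphi$ for each template arc $r_1\to r_2$ and each $\varphi$. It has exactly $|S_0|p^K$ tuples and the same ambiguity as the template. It is bipartite if the template is.

**LEMMA 3.1.** *The optimum of the expansion satisfies the following.*

*(a) If some interpretation of the template maps every tuple of $S_0$ to a tuple of terminals of spread at most $\sigma$, then $\mathrm{OPT}\le|S_0|p^\sigma$.*

*(b) If $J(S_0)$ contains at least $g$ exposed tuples for every interpretation $J$ of the template, then $\mathrm{OPT}\ge gp^K$.*

PROOF. Arcs leave only non-terminals, and these are private. So an interpretation of the expansion is the same thing as a choice of one template interpretation $J_\varphi$ for each $\varphi$. It maps $\Phi^\varphi$ to $(J_\varphi(\Phi))^\varphi$.

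For (a), use the given interpretation in every copy. If $\Psi$ is a tuple of terminals of spread at most $\sigma$, then $\Psi^\varphi$ depends only on the values of $\varphi$ at $\sigma$ or fewer points. Each tuple of $S_0$ therefore accounts for at most $p^\sigma$ images.

For (b), note that $\Psi^\varphi$ always determines $\Psi$. If $\Psi$ is exposed, then $\Psi^\varphi$ also determines $\varphi$, because it records either $\varphi$ itself or the values of $\varphi$ at $K$ distinct points. So the pairs $(\varphi,\Psi)$ with $\Psi\in J_\varphi(S_0)$ exposed give distinct tuples. There are at least $gp^K$ such pairs. $\square$

## 4. APPROXIMATE HARDENING IS NP-HARD

**THEOREM 4.1.** *For every $k\ge2$ and $0<\eta<1$ there is a constant $C$ such that it is NP-hard to distinguish*

$$\mathrm{OPT}\le Cm^{1/k}\qquad\text{from}\qquad \mathrm{OPT}\ge(1-\eta)m.$$

*This holds even with one $k$-ary relation, zero weights, ambiguity at most two, and no reference occurring more than once in $S$.*

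Taking $\eta=1/2$, we see that no polynomial-time algorithm has ratio $m^{1-1/k}/(3C)$ unless $P=NP$.

PROOF. We reduce from the following problem, which is NP-complete [8]. Given a digraph $G$ and distinct vertices $s_1,s_2,t_1,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$? We may assume that no arc enters $s_1$ or $s_2$ and that no arc leaves $t_1$ or $t_2$. We may also assume that all out-degrees are at most two, by replacing the arcs leaving a vertex with a binary tree. Let $N$ be the size of $G$. Put $q=\lceil k/\eta\rceil$ and $[q]=\{1,\ldots,q\}$.

*A network.* Fix a sequence of $M=\binom q2$ swaps of adjacent positions that reverses the order of $[q]$. The network has junctions $v(b,i)$ for $0\le b\le M$ and $i\in[q]$. If the $b$-th swap exchanges positions $a$ and $a+1$, insert a fresh copy of $G$ with

$$s_1=v(b-1,a),\quad t_1=v(b,a+1),\quad s_2=v(b-1,a+1),\quad t_2=v(b,a).$$

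For every other position $i$, add the arc $v(b-1,i)\to v(b,i)$. Call $v(0,i)$ the $i$-th *input* and $v(M,q+1-i)$ its *output*. All out-degrees are at most two.

If $G$ has the two disjoint paths, then the network has $q$ disjoint paths taking every input to its output.

Suppose that $G$ does not have them. We claim that under any interpretation at most one input reaches its output. Otherwise, consider the paths followed by two inputs that do. They are disjoint, since paths of an interpretation that meet must continue together. Each passes through exactly one junction in each layer $b$. Their order in layer $M$ is opposite to their order in layer $0$, so it changes at some swap. This is possible only if one path goes from position $a$ to $a+1$ and the other from $a+1$ to $a$. That gives the two disjoint paths in $G$, a contradiction.

*The template.* Let $\Omega=[q]^k$ and $K=k$. For each $x\in[q]^k$, create a terminal $\tau_x$ with $W(\tau_x)=\{x\}$. A *line in direction $j$* is a set of $q$ points of $[q]^k$ that agree outside coordinate $j$. Give each of the $kq^{k-1}$ lines its own network.

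For a point $x$ and a direction $j$, let $r_{x,j}$ be input number $x_j$ of the network of the line through $x$ in direction $j$. Add an arc from the output of $r_{x,j}$ to $\tau_x$. The database is

$$S_0=\{R(r_{x,1},\ldots,r_{x,k}) : x\in[q]^k\}.$$

Expand the template using a prime $p$ between $\max(q^k,N)$ and twice that number. This takes polynomial time and gives $m=(qp)^k$. The restrictions in the theorem all hold.

*If $G$ has the two paths,* some interpretation sends every $r_{x,j}$ to $\tau_x$. All image tuples have spread $1$. Lemma 3.1(a) gives $\mathrm{OPT}\le q^kp=q^{k-1}m^{1/k}$, so we take $C=q^{k-1}$.

*If $G$ does not,* let $J$ be any interpretation of the template. Each network has at most one input $r_{x,j}$ with $J(r_{x,j})=\tau_x$. So at least $q^k-kq^{k-1}\ge(1-\eta)q^k$ points $x$ satisfy $J(r_{x,j})\ne\tau_x$ for every $j$.

The image of the tuple of such a point $x$ is exposed. Indeed, suppose it consists of terminals $\tau_{y_1},\ldots,\tau_{y_k}$. Then $y_j$ differs from $x$ in coordinate $j$ and nowhere else. The $y_j$ are therefore distinct, and the spread is $k$.

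Moreover, different points have different images. The $j$-th entry of the image lies in the network of the line through $x$ in direction $j$, or is the terminal of a point on that line. In either case it determines the line, and the lines in directions $1$ and $2$ determine $x$. Lemma 3.1(b) now gives $\mathrm{OPT}\ge(1-\eta)q^kp^k=(1-\eta)m$. $\square$

The gap is not an artifact of measuring size by $|S|$ alone. The expansion has $O(Nm)$ arcs, so choosing $p\ge N^{1/\epsilon}$ makes $|I_{\rm pot}|=O(m^{1+\epsilon})$.

## 5. THE BIPARTITE CASE IS ALSO HARD

The last proof depends on long chains of arcs, and on references that never occur in $S$. We now show that the same exponent arises without either.

**THEOREM 5.1.** *For every $k\ge2$ and $\epsilon>0$ there is a constant $d$ such that it is NP-hard to distinguish*

$$\mathrm{OPT}\le m^{1/k+\epsilon}\qquad\text{from}\qquad\mathrm{OPT}\ge m^{1-\epsilon}.$$

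*This holds even for closed instances with one $k$-ary relation, zero weights, and a bipartite $I_{\rm pot}$ of ambiguity at most $d$. For $k=2$ one can take $d=3$.*

A violated constraint naturally produces two references that conflict. To expose a tuple we need $k$ references that conflict pairwise. We obtain them from topology.

Lebesgue's covering theorem [13] states that if an $n$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point lies in $n+1$ of the sets. We use a discrete form. A *cell* of the grid $\{0,\ldots,\ell\}^n$ is a set $\prod_i\{c_i-1,c_i\}$ with $1\le c_i\le\ell$.

**LEMMA 5.2.** *Let $n,\ell\ge1$. If $\{0,\ldots,\ell\}^n$ is colored so that every cell has at most $n$ colors, then for some $i$ there are two points of the same color whose $i$-th coordinates are $0$ and $\ell$.*

PROOF. For each color, take the points of $[0,\ell]^n$ within $\ell_\infty$-distance $1/2$ of a grid point of that color. These closed sets cover the cube. The grid points within distance $1/2$ of any given point lie in one cell, so no point is in $n+1$ sets. Hence some set meets two opposite facets. A set meets a facet only if its color appears on that facet. $\square$

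We reduce from Label Cover. An instance is a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $f:U\cup V\to\Sigma$ *satisfies* $e=(u,v)$ if $\pi_e(f(u))=f(v)$. For every $\delta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can [1, 16].

PROOF OF THEOREM 5.1. Put $n=k-1$. For an integer $\ell\ge1$, let

$$K=k\ell^n,\qquad \sigma=(\ell+1)^n.$$

Fix $\ell$ so large that $(\sigma+2)/K\le 1/k+\epsilon$ and $K/(K+2)\ge1-\epsilon$. Then fix $\delta<1/(n(\ell+1)^{2n-2})$, and take a Label Cover instance for this $\delta$.

*Symbols along an edge.* Subdivide each edge $e=(u,v)$ into a path $u=e[0],e[1],\ldots,e[\ell]=v$. Let $P$ be the set of all vertices of the subdivided graph. For $y\in P$ and $a\in\Sigma$ we define a set $X(y,a)$ of $\ell$ triples. For $y\in U\cup V$, let

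$$X(y,a)=\{(y,a,j):1\le j\le\ell\}.$$

For $e=(u,v)$ and $0<s<\ell$, let

$$X(e[s],a)=\{(v,\pi_e(a),j):1\le j\le s\}\ \cup\ \{(u,a,j):s<j\le\ell\}.$$

Thus the triples of $u$ are replaced by those of $v$, one at a time.

Define the *$e$-color* of the pair $(e[s],a)$ to be $\pi_e(a)$ if $s<\ell$, and $a$ if $s=\ell$. Any one triple in $X(e[s],a)$ determines this color: a triple $(v,b,j)$ gives $b$, and a triple $(u,a,j)$ gives $\pi_e(a)$. Consequently,

$$\text{pairs on the path of } e \text{ with different } e\text{-colors have disjoint sets } X. \tag{2}$$

*The template.* The symbols are $n$-tuples of triples. For each $z\in P^n$ there is a non-terminal $r_z$. For each $z\in P^n$ and $\mathbf a\in\Sigma^n$ there is a terminal $\tau_{z,\mathbf a}$, an arc $r_z\to\tau_{z,\mathbf a}$, and a set

$$W(\tau_{z,\mathbf a})=X(z_1,a_1)\times\cdots\times X(z_n,a_n)$$

of size $\ell^n$. The template is bipartite and has ambiguity $d=|\Sigma|^n$.

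Each $(e_1,\ldots,e_n)\in E^n$ defines a *cube*, consisting of the points $(e_1[s_1],\ldots,e_n[s_n])$. We identify it with the grid $\{0,\ldots,\ell\}^n$. For every cell of every cube, and every sequence $z^1,\ldots,z^k$ of points in that cell, put the tuple $R(r_{z^1},\ldots,r_{z^k})$ in $S_0$. Every $r_z$ occurs in $S_0$.

*If a labeling $f$ satisfies all edges,* label each $y\in U\cup V$ by $f(y)$, and each interior vertex of the path of $(u,v)$ by $f(u)$. Send $r_z$ to the terminal given by the labels of $z_1,\ldots,z_n$. For every $e=(u,v)$ and every $0\le s\le\ell$, the set $X$ at $e[s]$ is then

$$\{(v,f(v),j):1\le j\le s\}\cup\{(u,f(u),j):s<j\le\ell\}.$$

The sets at two consecutive vertices have a union of size $\ell+1$. So the symbols used in any cell lie in a product of $n$ sets of size $\ell+1$. Every image tuple has spread at most $\sigma$.

*If at most a fraction $\delta$ of the edges can be satisfied,* we claim that every interpretation $J$ produces an exposed tuple. Suppose that $J$ produces none. Then each $r_z$ is sent to a terminal $\tau_{z,\alpha(z)}$, where $\alpha(z)\in\Sigma^n$.

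Consider a cube $(e_1,\ldots,e_n)$. Color each of its points $z$ with the vector whose $i$-th entry is the $e_i$-color of $(z_i,\alpha_i(z))$. By (2), points of different colors are sent to terminals with disjoint sets $W$. A cell with $k$ colors would therefore yield a tuple of spread $k\ell^n=K$, which is exposed. So every cell has at most $n$ colors.

By Lemma 5.2, there is a direction $i$, with $e_i=(u,v)$ say, and there are points $z,z'$ of the cube such that

$$z_i=u,\qquad z'_i=v,\qquad \pi_{e_i}(\alpha_i(z))=\alpha_i(z'). \tag{3}$$

Choose one such direction for each cube. Some direction $i$ is chosen by at least a fraction $1/n$ of the cubes. By averaging, we can fix edges $e_j$ for $j\ne i$ so that $i$ is chosen for at least a fraction $1/n$ of the edges $e_i$. For $y\in U\cup V$, define

$$\Lambda(y)=\{\alpha_i(z)\ :\ z_i=y,\text{ and } z_j \text{ is on the path of } e_j \text{ for all } j\ne i\}.$$

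This list is non-empty and has at most $(\ell+1)^{n-1}$ elements. By (3), at least a fraction $1/n$ of the edges can be satisfied by labels from the lists of their endpoints. Label each vertex independently and uniformly from its list. The expected fraction of satisfied edges is at least

$$\frac1{n(\ell+1)^{2n-2}}>\delta. \tag{4}$$

This contradiction proves the claim.

*The expansion.* Expand the template using a prime $p$ between $\max(|\Omega|,|S_0|,|T|)$ and twice that number. To make the instance closed, add the tuple $R(h,\ldots,h)$ for each reference $h=\tau^\varphi$ with $\tau\in T$. This adds at most $|T|p^{\ell^n}\le p^{\ell^n+1}$ tuples. It cannot decrease the optimum, and increases it by at most the number of tuples added. The construction takes polynomial time, and

$$p^K\le m\le p^{K+1}+p^{\ell^n+1}\le p^{K+2}.$$

In the satisfiable case, Lemma 3.1(a) gives

$$\mathrm{OPT}\le p^{\sigma+1}+p^{\ell^n+1}\le p^{\sigma+2}\le m^{1/k+\epsilon}.$$

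In the other case, Lemma 3.1(b) with $g=1$ gives $\mathrm{OPT}\ge p^K\ge m^{1-\epsilon}$.

*The case $k=2$.* Here $n=1$, and the left side of (4) equals $1$. So it is enough that deciding whether all edges can be satisfied is NP-hard. This is true already for $\Sigma=\{0,1,2\}$, by reduction from One-in-Three SAT [17]. Let $U$ be the clauses and $V$ the variables, with an edge for each occurrence of a variable. The label of a clause selects its one true literal, and $\pi_e$ returns the truth value that this selection forces on the variable. Hence $d=3$ suffices. $\square$

The NP-hardness theorem of [5] imposes two restrictions at once: $I_{\rm pot}$ is bipartite, and each reference with an outgoing arc occurs at most once in $S$. Theorems 4.1 and 5.1 show that either restriction alone leaves the exponent at $1-1/k$.

The two together make the problem much easier. Each tuple then chooses its image independently of the others, from at most $(d+1)^k$ possibilities, where $d$ is the ambiguity. It pays for the arcs it uses, and each image that is chosen costs $1$. This is uncapacitated facility location with $m$ clients, which has an $O(\log m)$ approximation [12].

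## 6. A BLIND HARDENING ALGORITHM

We now match the lower bounds. The idea is to economize on objects instead of tuples: a database that mentions only $s$ objects has at most $\nu s^k$ tuples. For closed instances nothing more is needed.

**THEOREM 6.1.** *On closed instances, a blind algorithm finds an interpretation of cost at most $k\nu^{1/k}m^{1-1/k}\,\mathrm{OPT}$ using $O(|I_{\rm pot}|+m\log m)$ operations.*

PROOF. Let $s(I)$ be the number of references $r$ occurring in $S$ with $I(r)=r$. Since the instance is closed, $s(I)$ is the total number of references minus $|I|$. Minimizing $w(I)+s(I)$ is therefore an optimum branching problem, in which an arc of weight $w$ has profit $1-w$. There are at most $km$ references, so it can be solved within the stated bound [9]. Let $I$ be the solution.

Let $I^*$ be an optimal interpretation for (1). Each reference counted by $s(I^*)$ occurs in $I^*(S)$, so $s(I^*)\le k|I^*(S)|$. Hence $w(I)+s(I)\le k\,\mathrm{OPT}$. Every entry of $I(S)$ is counted by $s(I)$, so

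$$|I(S)|\le\min\{m,\ \nu s(I)^k\}\le m^{1-1/k}\,\nu^{1/k}s(I).$$

Adding $w(I)$ proves the theorem. $\square$

In general, references outside $S$ can serve as Steiner vertices. A direct use of a set cover or Steiner tree approximation would lose extra factors. We avoid this by stopping the covering process early.

We use the following result of Charikar et al. [4], with arcs reversed. (The correction in [11] to a lemma used there affects only the constant.) There is an absolute constant $\gamma$ and a polynomial-time algorithm with this guarantee. Its input is a digraph with non-negative weights, a vertex $h$, a set of sources, and an integer $j$ such that at least $j$ sources can reach $h$. It returns a set of arcs along which at least $j$ sources reach $h$, of weight at most $\gamma\sqrt j$ times the minimum.

**THEOREM 6.2.** *For every fixed set of relations of maximum arity $k\ge2$, a blind polynomial-time algorithm finds an interpretation of cost $O(m^{1-1/k})\cdot\mathrm{OPT}$.*

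The algorithm maintains a set $A$ of arcs and a set $H$ of roots. An occurrence is *covered* if its reference can reach $H$ along $A$. Let $u$ denote the current number of uncovered occurrences. When calling the subroutine, we represent each uncovered occurrence by a new source, joined to its reference by a temporary arc of weight zero.

> **Blind Hardening**
>
> For each $B=1,\ldots,m$:
>
> 1. Set $A:=\emptyset$ and $H:=\emptyset$.
> 2. While $u>kBm^{1-1/k}$, do the following. Call the subroutine for every feasible pair $(h,j)$, where $h$ is a reference and $u/(2kB)\le j\le u$. If there is no such pair, abandon this $B$. Otherwise choose the pair whose solution has the least weight divided by $j$. Add its arcs to $A$, and add $h$ to $H$.
> 3. Search backward from $H$ along $A$. The search forest is an interpretation $I_B\subseteq A$ that sends the reference of every covered occurrence into $H$.
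> 4. Record the estimate $w(I_B)+\nu|H|^k+u$.
>
> Return the $I_B$ with the least estimate.

PROOF. The algorithm is blind. It runs in polynomial time, since each iteration decreases $u$.

Each estimate is an upper bound on $c(I_B)$. Indeed, the tuples whose occurrences are all covered have at most $\nu|H|^k$ images, and there are at most $u$ other tuples. It therefore suffices to show that the estimate for $B=\lceil\mathrm{OPT}\rceil\le2\,\mathrm{OPT}$ is $O(Bm^{1-1/k})$.

Let $I^*$ be optimal. It is a forest of trees directed toward their roots, and has total weight at most $B$. At most $k|I^*(S)|\le kB$ of these trees contain an occurrence.

Consider one iteration. The trees with fewer than $u/(2kB)$ uncovered occurrences hold at most $u/2$ of them in all. The remaining trees hold at least $u/2$. So some tree has $j^*\ge u/(2kB)$ uncovered occurrences and weight at most $2Bj^*/u$. In particular, this $B$ is never abandoned. For the root of that tree and $j=j^*$, the subroutine returns a solution whose weight divided by $j^*$ is at most

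$$\gamma\sqrt{j^*}\cdot\frac{2B}{u}\le\frac{2\gamma B}{\sqrt u}.$$

The chosen pair $(h,j)$ does at least as well, and it reduces $u$ to some $u'\le u-j$. The weight added to $A$ is thus at most

$$2\gamma B\,\frac{u-u'}{\sqrt u}\le4\gamma B\,(\sqrt u-\sqrt{u'}).$$

These bounds telescope. Since $k\ge2$,

$$w(I_B)\le4\gamma B\sqrt{km}\le4\gamma\sqrt k\,Bm^{1-1/k}.$$

Next we bound the number of roots. Put $L=m^{1/k}/B$, so that the loop stops once $u\le km/L$. If $L\le1$, there are no iterations and $H$ is empty. Otherwise, each iteration multiplies $u$ by at most $1-1/(2kB)$. Hence

$$|H|\le2kB\ln L+1\le2kB(1+\ln L)\le4kB\sqrt L.$$

Using $k/2\le k-1$, we get

$$|H|^k\le(4k)^kB^kL^{k-1}=(4k)^kBm^{1-1/k}.$$

Finally, $u\le kBm^{1-1/k}$ when the loop ends. The estimate is therefore at most $\bigl(4\gamma\sqrt k+\nu(4k)^k+k\bigr)Bm^{1-1/k}$. $\square$

## 7. CONCLUSIONS

The objective studied here, its NP-hardness, and the greedy algorithm are due to Cohen, Kautz and McAllester [5]. We know of no earlier polynomial lower bound or sublinear upper bound on its approximation ratio for general $I_{\rm pot}$. Later work on collective entity resolution (e.g. [3, 19]) found experimentally that relational evidence improves accuracy. Our results do not conflict with these findings, since they concern the worst-case value of (1) rather than accuracy on natural data.

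Our proofs borrow several ideas. Placing a two-disjoint-paths instance at each crossing of a network is due to Guruswami et al. [10]. Shepherd and Vetta [18] applied that device to confluent flows, which merge as interpretations do. The use of polynomials to obtain limited independence goes back to Joffe [14]. Sperner-type colorings were connected with the hardness of hypergraph labeling by Ene and Vondrák [7] and studied further by Mirzakhani and Vondrák [15]; their objective counts non-monochromatic hyperedges rather than distinct images. Topological lemmas have been combined with list decoding of Label Cover in work on hypergraph coloring [6, 2]. What we add is the expansion of Section 3, which turns one exposed tuple into a polynomial gap, and two ways of forcing all $k$ entries of a tuple into conflict. Forcing all $k$ is what makes the exponent match the algorithm.

In summary, for a fixed set of relations of maximum arity $k\ge2$, and unless $P=NP$, the approximation threshold for hardening is $\Theta(|S|^{1-1/k})$, and it is reached without looking at the tuples. A guarantee that demonstrates a larger benefit from global evidence must therefore restrict the data or the potential arcs, or use a measure other than $|S|$. Two questions remain about the bipartite case: whether the $\epsilon$ in Theorem 5.1 can be removed, and whether for $k\ge3$ the ambiguity can be made independent of $\epsilon$.
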